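# The Worst-case Value of Silence in Remote Estimation over Multi-hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider several unrelated linear sources with bounded symmetric noise, each observed perfectly at some nodes of a network. Remote estimators must keep the error of each source below a tolerance at all times and for all noise realizations. Links are error-free, packets have unlimited size and can cross the network within one time step, and only transmissions cost energy. For one sensor and one link, an open loop schedule is known to be optimal. In this paper, we ask how much worst-case energy can be saved by signaling through silence in an arbitrary directed network. For one estimator and sources that need refreshing at the same times, such as identical sources, we prove that the saving is at most a factor of two. This factor is attained, and the best open loop schedule repeats a minimum directed Steiner tree. For one estimator and $m$ time-invariant sources with different refresh periods, the factor is $O(1+\log m)$. For $r$ estimators and identical sources it is at most $2r$, and we construct very large networks in which it is at least a constant times $r/\log r$.

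## I. Introduction

Many monitoring systems rely on battery-powered sensors whose data reach a control center through relays. A node can save energy by transmitting only when certain events occur, and its silence then informs its neighbors at no cost. In a safety critical application, both the accuracy of the estimates and the life of the batteries must be guaranteed for every behavior of the monitored process. A designer therefore needs to know how much event-triggered communication can improve such guarantees over a fixed schedule.

For a single link, this question has been studied under two models of uncertainty. i) *Stochastic sources:* event-based sampling outperforms periodic sampling [2], and threshold strategies are optimal under symmetry assumptions [3], [4]. ii) *Non-stochastic sources:* Gagrani, Ouyang, Rasouli and Nayyar [1] showed that an open loop schedule minimizes the worst-case error of an autoregressive source with bounded noise. Antunes and Hespanha [5] proved a related result for the $\ell_2$ gain. When packets have finitely many bits, timing is useful even in the worst case [6], [7]. As in [1], we do not limit the packet size.

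Event-triggered communication over multi-hop networks can give large savings in typical operation [8]. Its worst-case analysis faces a new difficulty. The result of [1] rests on the common information approach [9], but nodes of a network hear different packets and may have no common information. The conclusion of [1] also fails. Suppose one bit must pass from a sensor through a relay to an estimator. Let the sensor transmit when the bit is one, and let the relay transmit when it hears nothing. Every realization then uses one transmission, while an open loop schedule needs two.

In this paper, we bound what such signaling can achieve in any network with error-free, delay-free links. The sources are unrelated, linear and perfectly observed, and their noise is bounded and symmetric. We call sources *synchronous* if a single-link schedule would refresh them at the same times; identical sources are an example. The *value of silence* is the least energy of an open loop strategy divided by the least worst-case energy of any strategy. Our results are as follows.

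| Setting | Value of silence |
|---|---|
| Every estimator hears every link | exactly $1$ |
| One estimator, synchronous sources | at most $2$, and $2$ is attained |
| One estimator, $m$ time-invariant sources | at most $8\log_2 m+18$ |
| $r\ge2$ estimators, synchronous sources | at most $2r$, and at least $r/(234\ln r)$ on some networks |

The second row is our main result. It also holds node by node, up to an additive term that does not depend on the horizon.

Our problem is most closely related to that of [1]. Silence has also been studied in distributed computing, for leader election [10], for computing symmetric functions [11], and in the presence of crashes [12]. In leader election it can reduce the order of the number of messages, so a constant bound cannot be taken for granted. The usual way to bound message counts is to argue across cuts. For our problem this yields only a linear relaxation of the directed Steiner tree problem, which can be too small by a factor of order $\sqrt m$ [13].

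We use a determinant argument instead. We carry a basis of functions backwards through the protocol, and we limit the use of each link by the dimension of the space of functions supported on the inputs that activate it. The argument is in the spirit of the linear-algebraic proof of the Sauer–Shelah lemma [14].

*Organization:* Section II treats a one-shot problem of gathering bits. Section III formulates the remote estimation problem, and Section IV connects the two. The bounds on the value of silence are in Section V, and Section VI concludes.

*Notation:* We write $[m]=\{1,\dots,m\}$ and use $\varnothing$ for silence. Uncertain variables are *unrelated* if their joint range is the product of their ranges [15]. Probability is used only as a proof device.

## II. Gathering Bits over a Network

A network has a finite set $\mathcal V$ of nodes and a finite set $\mathcal L$ of links. Link $\ell$ has a sender $u_\ell\in\mathcal V$, a set of listeners $\mathcal R_\ell\subseteq\mathcal V$ and a cost $c_\ell\ge0$. This covers both point-to-point links and wireless broadcasts. We write $c(H)=\sum_{\ell\in H}c_\ell$ for $H\subseteq\mathcal L$.

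A *path* from $u$ to $v$ is a sequence of links in which $u$ sends on the first, each later sender listens to the preceding link, and $v$ listens to the last. The empty path leads from $v$ to itself.

Each item $i\in[m]$ is observed by a set of nodes $\mathcal O_i\subseteq\mathcal V$.

**Definition 1.** A set of links *gathers* $S\subseteq[m]$ at $v$ if, for every $i\in S$, it contains a path from a node of $\mathcal O_i$ to $v$. The least cost of such a set is denoted by $G(S,v)$.

Thus $G(S,v)$ is the cost of a minimum directed Steiner tree oriented towards $v$.

Suppose the items are bits $x=(x_1,\dots,x_m)\in\{-1,1\}^m$. A *protocol* is a finite sequence of slots $e=1,\dots,n$, each assigned to a link. A link may have many slots. The *view* of a node consists of the bits it observes and the outputs of the past slots to which it listens. In slot $e$ the sender produces an output $Y_e$ as a function of its view. The output is either $\varnothing$ or a packet from an arbitrary set. Define

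$$\mathcal A_e=\{x:Y_e(x)\neq\varnothing\}.$$

**Theorem 1.** *Suppose that the final view of node $v$ determines $x$.*

*i) There are sets of slots $H_S$, one for each $S\subseteq[m]$, such that the links of $H_S$ gather $S$ at $v$ and each slot $e$ belongs to at most $|\mathcal A_e|$ of the sets $H_S$.*

*ii) Let $p_\ell$ be the expected number of packets sent on link $\ell$ when $x$ is uniform. There is a random set of links $\mathbf H$ that always gathers $[m]$ at $v$ and satisfies*

$$\Pr(\ell\in\mathbf H)\le 2p_\ell\qquad\text{for every }\ell\in\mathcal L.$$

*Proof.* See Appendix A. ∎

**Remark 1.** Changing one bit shows that every cut separating $\mathcal O_i$ from $v$ carries at least half a packet on average. This says only that $2p$ satisfies the cut constraints. Theorem 1 says that $2p$ dominates a convex combination of actual Steiner trees. The least cost compatible with the second condition can exceed that of the first by a factor $\Omega(\sqrt m)$ [13].

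## III. Problem Formulation

Consider the network of Section II over a horizon $\{1,\dots,T\}$. Item $i$ is now a source whose state lies in a finite-dimensional normed space and evolves as

$$X^i_t=A^i_tX^i_{t-1}+N^i_t,\qquad X^i_0=0. \tag{1}$$

The matrices $A^i_t$ are known. The noise variables are unrelated, and the range $\mathcal N^i_t$ of $N^i_t$ is compact, symmetric about the origin and contains it. Every node in $\mathcal O_i$ observes $X^i_t$ at the beginning of time step $t$.

There are $r$ estimators $v_1,\dots,v_r\in\mathcal V$. Estimator $v_j$ is assigned a set of sources $\mathcal S_j\subseteq[m]$, and we assume that $\mathcal L$ gathers $\mathcal S_j$ at $v_j$. When $r=1$ we write $v=v_1$ and take $\mathcal S_1=[m]$.

A *strategy* specifies a finite sequence of slots for each time step. In each slot, the sender stays silent or sends a packet, as a function of everything it has observed and heard. The listeners receive the output before the next slot. Silent slots are free, so a strategy can offer every link repeatedly and let the data determine the order of transmissions.

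At the end of step $t$, estimator $v_j$ uses its information to produce an estimate $\hat X^{i,j}_t$ for each $i\in\mathcal S_j$. Given a tolerance $\epsilon\ge0$, the strategy is *admissible* if

$$\|X^i_t-\hat X^{i,j}_t\|\le\epsilon\quad\text{for all }t,\ j,\ i\in\mathcal S_j\text{ and all noise realizations}. \tag{2}$$

Different tolerances for different sources can be absorbed into their norms.

Each packet on link $\ell$ costs $c_\ell$. The *energy* of a strategy is the largest total cost over all noise realizations. A strategy is *open loop* if the set of slots that carry packets does not depend on the noise. The contents of its packets are unrestricted.

**Problem 1.** Determine the infimum $E^*$ of the energy over admissible strategies, and compare it with the infimum $E^{\rm ol}$ over admissible open loop strategies.

**Remark 2.** The model of [1] has one source, one link, Euclidean noise balls and $A_t=\lambda A$ with $A$ orthogonal. It fixes the energy and minimizes the error. We return to that form in Section V-A.

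We first show that the conclusion of [1] extends exactly to single-hop networks.

**Lemma 1.** *If every estimator listens to every link, then $E^{\rm ol}=E^*$.*

*Proof.* See Appendix B. ∎

## IV. Reduction to the Gathering Problem

Let $\Phi^i(t,s)=A^i_t\cdots A^i_{s+1}$, with $\Phi^i(t,t)=I$. Define

$$R_i(s,t)=\max\Big\{\Big\|\sum_{k=s+1}^t\Phi^i(t,k)\,n_k\Big\|:\ n_k\in\mathcal N^i_k\Big\}. \tag{3}$$

This is the worst-case error of the prediction $\Phi^i(t,s)X^i_s$ of $X^i_t$.

**Definition 2.**

1. Set $\tau_0=0$ and $\tau_k=\min\{t>\tau_{k-1}:R_i(\tau_{k-1},t)>\epsilon\}$, as long as such a $t\le T$ exists. The resulting times $\tau_1,\dots,\tau_{K_i}$ are the *refresh times* of source $i$.
2. Sources are *synchronous* if they have the same refresh times.
3. A window $(s,t]=\{s+1,\dots,t\}$ is *critical* for source $i$ if $R_i(s,t')>\epsilon$ for some $t'\in(s,t]$.

A source is *time-invariant* if $A^i_t$ and $\mathcal N^i_t$ do not depend on $t$. Its refresh times, if it has any, are the multiples of a period $\Delta_i$, and $K_i=\lfloor T/\Delta_i\rfloor$.

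The next lemma turns sets of links into open loop schedules.

**Lemma 2.** *If $H$ gathers $S$ at $v$, then the current states of all sources in $S$ can be delivered to $v$ in one time step by an open loop schedule. The schedule uses only links of $H$, each node transmits at most once, and the cost is at most $c(H)$.*

*Proof.* Order the nodes other than $v$ that have a path to $v$ in $H$ by decreasing hop distance from $v$. Each in turn sends all the current states it knows on a link of $H$ that has a listener one hop closer to $v$. ∎

In the other direction, an admissible strategy must solve a gathering problem in every critical window.

**Lemma 3.** *Fix an admissible strategy with energy $E$.*

*i) Let $S_g$ be pairwise disjoint sets of sources. For each $g$, suppose there are $n_g\ge1$ disjoint windows, each critical for every source in $S_g$. Then there is a distribution on noise realizations with the following property. Let $p_\ell$ be the expected number of packets on link $\ell$, so that $\sum_\ell c_\ell p_\ell\le E$. Whenever $S_g\subseteq\mathcal S_j$, there is a random set of links $\mathbf H$ that gathers $S_g$ at $v_j$ and satisfies*

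$$n_g\Pr(\ell\in\mathbf H)\le2p_\ell\qquad\text{for every }\ell. \tag{4}$$

*ii) Suppose the strategy is open loop and $i\in\mathcal S_j$. Then the links used in any window critical for $i$ gather $\{i\}$ at $v_j$.*

*Proof.* i) For each $i\in S_g$ and each of its $n_g$ windows $(s,t]$, choose $t'\in(s,t]$ with $R_i(s,t')>\epsilon$ and a maximizing sequence in (3). Let the noise of source $i$ on $(s,t']$ be this sequence multiplied by one random sign. The signs are independent and uniform over all sources and windows. All remaining noise is zero.

Fix $g$ and one of its windows. Condition on all signs except the signs $x=(x_i)_{i\in S_g}$ of this window. The packets sent before the window are then fixed. Within the window, the information of a node is a function of the signs of the sources it observes and of the outputs it hears. Hence the slots of the window form a protocol in the sense of Section II.

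At the time $t'$ chosen for source $i$, the two values of $x_i$ give states more than $2\epsilon$ apart. By (2), the estimate at time $t'$ determines $x_i$. So the final view of $v_j$ determines $x$.

Theorem 1 now gives a random set of links that gathers $S_g$ at $v_j$. It contains $\ell$ with probability at most twice the conditional expected number of packets on $\ell$ in the window. Averaging over the conditioned signs and over a uniformly chosen window gives (4).

ii) Apply Theorem 1(i) in the same way to the single source $i$ and the given window. An unused slot has $\mathcal A_e=\emptyset$, so it does not belong to $H_{\{i\}}$. ∎

## V. The Value of Silence

We now compare $E^*$ with $E^{\rm ol}$ in three steps.

**Step 1: One estimator and synchronous sources**

**Theorem 2.** *Suppose there is one estimator and the sources are synchronous, with $K$ refresh times. Let $G=G([m],v)$.*

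*i) In every network,*

$$\tfrac12KG\ \le\ E^*\ \le\ E^{\rm ol}\ =\ KG. \tag{5}$$

*An optimal open loop strategy uses a minimum Steiner tree at each refresh time and linear prediction in between.*

*ii) Suppose that under some admissible strategy each node $u$ transmits at most $B_u$ times on every realization. Then under some admissible open loop strategy each node $u$ transmits at most $2B_u+|\mathcal V|$ times.*

*iii) There is a three-node network with one scalar source for which $E^{\rm ol}=2E^*>0$ at every horizon.*

*Proof.* If $K=0$, the zero estimate is admissible and no transmissions are needed. Assume $K\ge1$.

i) By Lemma 2, all states can be delivered at each refresh time at cost $G$. From time $\tau_k$ until just before the next refresh time, the prediction $\Phi^i(t,\tau_k)X^i_{\tau_k}$ has error at most $R_i(\tau_k,t)\le\epsilon$. Thus $E^{\rm ol}\le KG$.

The $K$ windows $(\tau_{k-1},\tau_k]$ are critical for all sources. Lemma 3(ii) gives $E^{\rm ol}\ge KG$. For any admissible strategy with energy $E$, Lemma 3(i) gives

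$$KG\le K\,\mathbb E\,c(\mathbf H)\le2\sum_\ell c_\ell p_\ell\le2E.$$

ii) For a set of links $H$, let $\zeta(H)\in\{0,1\}^{\mathcal V}$ indicate its senders. Summing (4) over the links with sender $u$ gives $K\,\mathbb E\,\zeta_u(\mathbf H)\le2B_u$. By Carathéodory's theorem,

$$\mathbb E\,\zeta(\mathbf H)=\sum_{h=1}^{|\mathcal V|+1}\theta_h\,\zeta(H_h)$$

for some convex weights $\theta_h$ and sets $H_h$ that gather $[m]$ at $v$. Use $H_h$ at $\lfloor K\theta_h\rfloor$ of the refresh times. By Lemma 2, node $u$ transmits at most $2B_u$ times during these refreshes. At most $|\mathcal V|$ refresh times remain. Using $H_1$ at each of them adds at most $|\mathcal V|$ transmissions per node.

iii) See Appendix C. ∎

**Remark 3.** The lower bound in (5) holds on average under a finitely supported noise distribution that does not depend on the strategy. It therefore also bounds the worst-case expected energy of randomized strategies that satisfy (2) with probability one for each noise realization.

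**Step 2: One estimator and different time scales**

When refresh periods differ, one packet can serve sources with different deadlines. Grouping the sources by time scale gives the following bound.

**Theorem 3.** *Suppose there is one estimator and the $m$ sources are time-invariant. Let $L$ be the number of distinct values of $\lfloor\log_2K_i\rfloor$ among the sources with $K_i\ge1$. In every network,*

$$E^{\rm ol}\le\min\{4L,\ 8\log_2m+18\}\;E^*.$$

*Proof.* See Appendix D. ∎

We do not know whether an absolute constant is possible in Theorem 3.

**Step 3: Several estimators**

With several estimators there is no absolute constant, even for identical sources. Consider the scalar source

$$X_t=\lambda X_{t-1}+N_t,\qquad |N_t|\le a, \tag{6}$$

and let $\rho_k=a(1+|\lambda|+\dots+|\lambda|^{k-1})$, with $\rho_0=0$. For this source, $R(s,t)=\rho_{t-s}$.

**Theorem 4.**

*i) Suppose there are $r$ estimators and the sources within each $\mathcal S_j$ are synchronous. In every network, $E^{\rm ol}\le2rE^*$.*

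*ii) Let $r\ge2$, and suppose $\rho_{\Delta-1}<\epsilon<\rho_\Delta$ for some $1\le\Delta\le T$. There is a network with $r$ estimators, all of whose sources are copies of (6), such that*

$$E^{\rm ol}\ \ge\ \frac{r}{234\ln r}\,E^*\ >\ 0.$$

*Proof.* An admissible strategy is admissible for each estimator separately. By Theorem 2, each estimator alone can be served in open loop with energy at most $2E^*$. Running all $r$ schedules proves i). For ii), see Appendix E. ∎

**Remark 4.** The networks in Theorem 4(ii) have size doubly exponential in $r$. They show that, among bounds depending only on $r$, part i) is tight up to a logarithmic factor. We do not claim comparable savings in networks of practical size.

The construction uses one-way broadcasts and overlapping observations. In symmetric point-to-point networks without overlap, the number of estimators does not matter.

**Lemma 4.** *Suppose each link has one listener, the links come in opposite pairs of equal cost, each source is observed by one node, and all sources are synchronous. Then $E^{\rm ol}\le8E^*$ for every $r$.*

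*Proof.* Assume there are $K\ge1$ refresh times, and fix an admissible strategy with energy $E$. Apply Lemma 3(i) with singleton sets $S_g$. Regard each opposite pair $\{\ell,\bar\ell\}$ as an undirected edge of cost $c_\ell$ and weight $2(p_\ell+p_{\bar\ell})/K$. By (4), every cut separating the observer of a source from one of its estimators has weight at least one.

We use the following result of Goemans and Williamson [16]. If nonnegative edge weights $y$ give weight at least one to every cut that separates a prescribed pair of nodes, then some forest connects all prescribed pairs at cost at most $2\sum_f c_fy_f$, the sum being over edges.

We obtain a forest of cost at most $4E/K$. At each refresh time, collect the states at a root of each tree and send them back out. This uses each edge twice, so the energy is at most $8E$. ∎

### A. Homogeneous sources

Suppose there is one estimator and each source follows the model of [1] with common parameters. That is, $A^i_t=\lambda A^i$ with $A^i$ orthogonal, the norm is Euclidean, and $\mathcal N^i_t$ is the ball of radius $a$. Then $R_i(s,t)=\rho_{t-s}$. The number of refresh times is at most $K$ exactly when

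$$\epsilon\ \ge\ c^*(K):=\rho_{\lceil (T+1)/(K+1)\rceil-1}.$$

This is the optimal single-link error found in [1, Lemma 9].

Let $J^*(B)$ be the infimum of the worst-case errors achievable in the network with energy at most $B$. If $G>0$, then (5) gives

$$c^*\big(\lfloor2B/G\rfloor\big)\ \le\ J^*(B)\ \le\ c^*\big(\lfloor B/G\rfloor\big).$$

Up to a factor of two in the budget, the whole network behaves like a single link of cost $G$.

## VI. Conclusion

We studied worst-case remote estimation of unrelated, perfectly observed linear sources over networks with ideal links. Relays make silence useful even in the worst case. For one estimator and synchronous sources, however, no strategy can save more than half of the energy of a repeated Steiner tree, whatever the topology. For $r$ estimators and synchronous sources, the largest possible saving lies between a constant times $r/\log r$ and $2r$. Closing this gap, and deciding whether the logarithm in Theorem 3 is needed, remain open.

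## Appendix A: Proof of Theorem 1

Let $\mathcal F$ be the space of real functions on $\{-1,1\}^m$. We show by backward induction on $e=n,\dots,0$ that there are triples $(F_b,U_b,H_b)$, $b\in[2^m]$, with $F_b\in\mathcal F$, $U_b\subseteq\mathcal V$ and $H_b\subseteq\{e+1,\dots,n\}$, such that:

- (a) The functions $F_b$ form a basis of $\mathcal F$.
- (b) $F_b(x)$ is determined by the views of the nodes in $U_b$ after slot $e$.
- (c) The links of $H_b$ contain a path from each node of $U_b$ to $v$.
- (d) Each slot $e'>e$ belongs to at most $|\mathcal A_{e'}|$ of the sets $H_b$.

For $e=n$, take the indicator functions of the $2^m$ inputs, with $U_b=\{v\}$ and $H_b=\emptyset$. Property (b) is the hypothesis of the theorem.

Suppose the triples exist for some $e\ge1$. Let $u$ be the sender of slot $e$, and let $W_b(x)$ denote the views of the nodes in $U_b$ after slot $e-1$. We split each function as $F_b=F^0_b+F^1_b$.

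If no node of $U_b$ listens to slot $e$, put $F_b^0=F_b$ and $F_b^1=0$. Otherwise, (b) gives $F_b(x)=\phi_b(W_b(x),Y_e(x))$ for some function $\phi_b$. Extend $\phi_b$ by zero to arguments that never occur, and put

$$F^0_b(x)=\phi_b(W_b(x),\varnothing),\qquad F^1_b=F_b-F^0_b.$$

In both cases, $F^0_b$ is determined by $W_b$. Since $Y_e$ is a function of the sender's view, $F^1_b$ is determined by the views of $U_b\cup\{u\}$ after slot $e-1$. Moreover, $F^1_b$ vanishes outside $\mathcal A_e$.

Regard the functions as columns of length $2^m$. By multilinearity of the determinant,

$$0\neq\det\big(F_b\big)_b=\sum_{\sigma\in\{0,1\}^{2^m}}\det\big(F_b^{\sigma_b}\big)_b.$$

Choose $\sigma$ whose term is nonzero. The functions $F^1_b$ with $\sigma_b=1$ are then linearly independent and supported on $\mathcal A_e$. Hence there are at most $|\mathcal A_e|$ of them. Each is nonzero, so for each such $b$ some node of $U_b$ listens to slot $e$.

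Replace the $b$-th triple by $(F^0_b,U_b,H_b)$ if $\sigma_b=0$, and by $(F^1_b,\,U_b\cup\{u\},\,H_b\cup\{e\})$ if $\sigma_b=1$. Properties (a)–(d) now hold for $e-1$, which completes the induction.

At $e=0$, the function $F_b$ depends only on the bits indexed by

$$D_b=\{i:\mathcal O_i\cap U_b\neq\emptyset\}.$$

Expand it in the monomial basis:

$$F_b(x)=\sum_{S\subseteq[m]}\hat F_b(S)\prod_{i\in S}x_i.$$

Then $\hat F_b(S)=0$ unless $S\subseteq D_b$. By (a), the square matrix $(\hat F_b(S))_{b,S}$ is nonsingular. A nonzero term in the permutation expansion of its determinant gives a bijection $S\mapsto b(S)$ with $S\subseteq D_{b(S)}$. By (c) and (d), the sets $H_S=H_{b(S)}$ prove i).

For ii), choose $S\subseteq[m]$ uniformly, and let $\mathbf H$ consist of the links of $H_S\cup H_{[m]\setminus S}$. This set gathers $[m]$ at $v$. Both $S$ and its complement are uniform, so slot $e$ belongs to the union with probability at most $2|\mathcal A_e|/2^m$. Summing over the slots of link $\ell$ gives $\Pr(\ell\in\mathbf H)\le2p_\ell$. ∎

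## Appendix B: Proof of Lemma 1

Fix an admissible strategy. Each noise realization gives a binary word that records, in chronological order, which slots carry packets. Choose a realization whose word is lexicographically largest, and call it the reference realization.

Use this word as an open loop schedule, and let each packet contain the current states observed by its sender. The cost of the schedule is at most the energy of the original strategy. We show that the schedule is admissible with linear prediction.

Fix a time $t$ and a source $i\in\mathcal S_j$ that $v_j$ does not observe. Let $s\le t$ be the last time at which a node of $\mathcal O_i$ transmits in the schedule, with $s=0$ if there is none. It suffices to show that $R_i(s,t)\le\epsilon$.

Change the reference noise of source $i$ on $(s,t]$ arbitrarily. Suppose some output up to time $t$ changes, and consider the first such slot. Its sender has heard the same outputs as before. So the sender observes $i$, and the slot lies in $(s,t]$. By the choice of $s$, this slot was silent in the reference realization and is now active. This contradicts lexicographic maximality.

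Hence the original estimate at time $t$ is the same for all such changes. Taking a maximizing sequence in (3) and its negative, we obtain $R_i(s,t)\le\epsilon$ from (2). ∎

## Appendix C: Proof of Theorem 2(iii)

We use a standard quantizer, which is also needed in Appendix E.

**Lemma 5.** *Consider the source (6). Suppose $\eta>0$ and a positive integer $q$ satisfy*

$$|\lambda|^k\eta+\rho_k\le\epsilon\quad(0\le k<\Delta),\qquad|\lambda|^\Delta\eta+\rho_\Delta\le q\eta. \tag{7}$$

*Then at each multiple of $\Delta$, all observers of the source can compute a common symbol in $[q]$ such that these symbols suffice for real-time estimation with error at most $\epsilon$.*

*Proof.* Set $\xi_0=0$, and suppose $|X_{h\Delta}-\xi_h|\le\eta$. For $0\le k<\Delta$, estimate $X_{h\Delta+k}$ by $\lambda^k\xi_h$. By (7), the error is at most $\epsilon$, and $X_{(h+1)\Delta}$ lies within $q\eta$ of $\lambda^\Delta\xi_h$. Divide this interval into $q$ equal cells. Let the symbol be the index of the cell containing the state, and let $\xi_{h+1}$ be its midpoint. ∎

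Take a sensor, a relay and an estimator in a line, joined by two unit-cost links. Let

$$|\lambda|<1,\qquad\frac a{2-|\lambda|}\le\epsilon<a.$$

Then $K=T$ and $G=2$, so $E^{\rm ol}=2T$. Lemma 5 applies with $\Delta=1$, $q=2$ and $\eta=a/(2-|\lambda|)$.

Let the sensor transmit exactly when the symbol is $1$, and let the relay transmit exactly when the sensor is silent. The estimator recovers every symbol, and each step has one transmission. Thus $E^*\le T$, and (5) gives equality. ∎

## Appendix D: Proof of Theorem 3

Sources with $K_i=0$ need no transmissions. Divide the others into the $L$ nonempty groups

$$S_g=\{i:2^g\le K_i<2^{g+1}\},$$

and write $G_g=G(S_g,v)$. Delivering $S_g$ with period $\min_{i\in S_g}\Delta_i$ is admissible and takes fewer than $2^{g+1}$ deliveries. Therefore

$$E^{\rm ol}\le2\sum_g2^gG_g. \tag{8}$$

Fix an admissible strategy with energy $E$. The horizon contains $2^g$ disjoint windows of length $\lfloor T/2^g\rfloor$. This length is at least $\Delta_i$ for $i\in S_g$, so the windows are critical for all sources in $S_g$.

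Apply Lemma 3(i) to all groups together. For each $g$ and any nonnegative link costs $c'$, some set $H$ gathers $S_g$ at $v$ and satisfies

$$2^gc'(H)\le2\sum_\ell c'_\ell p_\ell. \tag{9}$$

Taking $c'=c$ and using (8) gives $E^{\rm ol}\le4LE$. This also settles the case $E=0$, so assume $E>0$.

For the second bound, we charge each link to only a few groups. Let $h_\ell$ be the least cost of a path to $v$ that begins with $\ell$, and let $h_\ell=\infty$ if there is none. Define

$$\gamma_g=2^{-g}E,\qquad\mathcal L_g=\{\ell:\gamma_g/m<h_\ell\le4m\gamma_g\},\qquad E_g=\sum_{\ell\in\mathcal L_g}c_\ell p_\ell.$$

Apply (9) with $c'=c$ on $\mathcal L_g$ and $c'=c/m$ elsewhere. The resulting set $H$ satisfies

$$c'(H)\le2^{1-g}(E_g+E/m)\le4\gamma_g,\qquad\text{and hence}\qquad c(H)\le4m\gamma_g.$$

For each $i\in S_g$, choose a path in $H$ from $\mathcal O_i$ to $v$ without repeated links. All of its links have $h_\ell\le4m\gamma_g$. If it contains a link with $h_\ell\le\gamma_g/m$, replace the part starting at the first such link by a cheapest path starting with that link.

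The retained links lie in $H\cap\mathcal L_g$, and each replacement costs at most $\gamma_g/m$. Thus $G_g\le c'(H)+|S_g|\gamma_g/m$. Since $L\le m$,

$$\sum_g2^gG_g\le2\sum_gE_g+3E.$$

A link belongs to $\mathcal L_g$ only if $0<h_\ell<\infty$ and $E/(mh_\ell)<2^g\le4mE/h_\ell$. At most $2\log_2m+3$ integers $g$ satisfy this, so $\sum_gE_g\le(2\log_2m+3)E$. Substituting into (8) gives $E^{\rm ol}\le(8\log_2m+18)E$. ∎

## Appendix E: Proof of Theorem 4(ii)

The network consists of groups of nodes, which we call stations, with one node for each possible value of some of the data. An event-triggered strategy will activate one node per station, whereas an open loop strategy will need many. Using one node per label follows label cover reductions for network design [17]. The incidence pattern between the first two tiers is a variant of the subset patterns in [13] and [18].

Since $\epsilon>\rho_{\Delta-1}$, condition (7) holds for a small $\eta$ and a large $q\ge2$. Fix such a $q$. There are $K=\lfloor T/\Delta\rfloor\ge1$ refresh times.

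### The network

The sources are the pairs $i=(\alpha,j)$ with $\alpha\in\{0,1,*\}^r$ and $\alpha_j=0$. There are $m=r3^{r-1}$ of them. We call $j$ the *type* of $i$, and $\mathcal S_j$ consists of the sources of type $j$.

Write $i^-=\alpha$, and let $i^+$ be $\alpha$ with its $j$-th entry changed to $1$. The words $i^-$ and $i^+$ have the same set of star positions, denoted by $Z(i)$. For $Z\subseteq[r]$, put $\mathcal S_Z=\bigcup_{j\in Z}\mathcal S_j$. For each word $\alpha$, define

$$I_\alpha=\{i:i^+=\alpha\}\cup\mathcal S_{\{j:\alpha_j=*\}},\qquad M_\alpha=\mathcal S_{\{j:\alpha_j\ne0\}},\qquad J_\alpha=\{i:i^-=\alpha\}\cup M_\alpha.$$

Distinct sources with the same word $i^+$ have distinct types, as do distinct sources with the same word $i^-$. It follows that

$$I_{i^+}\setminus\{i\}\subseteq M_{i^-}. \tag{10}$$

Every node other than an estimator sends on exactly one link. The nodes, and the links they hear, are as follows.

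1. Station $(1,\alpha)$ has a node $(1,\alpha,w)$ for each $w\in[q]^{I_\alpha}$. This node observes the sources in $I_\alpha$ and hears no links. Its link costs $1$.
2. Station $(2,\alpha)$ has a node $(2,\alpha,y)$ for each $y\in[q]^{J_\alpha}$. This node observes the sources in $M_\alpha$. For each $i$ with $i^-=\alpha$, it hears the nodes $(1,i^+,w)$ for which $w=y$ on $I_{i^+}\setminus\{i\}$ and $w(i)\ne y(i)$. Its link costs $1$.
3. Station $(3,j)$ has a node $(3,j,z)$ for each $z\in[q]^m$. This node observes no sources. It hears the nodes $(2,\alpha,z|_{J_\alpha})$ with $\alpha_j=0$. Its link costs $3^r/r$.
4. Estimator $v_j$ observes no sources and hears all nodes of station $(3,j)$.

### An event-triggered strategy

At a refresh time, let $x\in[q]^m$ be the vector of symbols given by Lemma 5. The three tiers act in order.

Node $(1,\alpha,w)$ transmits if $w=x|_{I_\alpha}$.

Node $(2,\alpha,y)$ transmits if $y=x$ on $M_\alpha$ and it has heard no packet in this time step. Suppose $y=x$ on $M_\alpha$, and let $i^-=\alpha$. By (10), the node hears the active node of station $(1,i^+)$ exactly when $x(i)\ne y(i)$. It therefore transmits exactly when $y=x|_{J_\alpha}$.

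Node $(3,j,z)$ transmits if every node it hears has transmitted in this time step. The sets $J_\alpha$ with $\alpha_j=0$ cover all sources, so this happens exactly when $z=x$.

Each estimator learns $x$ from the identity of the transmitting node. Exactly one node per station transmits, and so

$$E^*\le K\,3^{r+1}. \tag{11}$$

### A lower bound for open loop strategies

Fix an admissible open loop strategy and one of the $K$ critical windows. By Lemma 3(ii), the links used in this window contain a path from an observer of each source to its estimator.

Consider a source $i$ of type $j$. A second-tier station $(2,\alpha)$ can reach $v_j$ only if $\alpha_j=0$, and it then observes no source of type $j$. By (10), the only source of type $j$ observed by its first-tier neighbors is $(\alpha,j)$. Hence the path of $i$ has the form

$$(1,i^+,w^i)\to(2,i^-,y^i)\to(3,j,z^i)\to v_j.$$

Fix one such path for each source. Its labels satisfy

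$$y^i=z^i\text{ on }J_{i^-},\qquad w^i=z^i\text{ on }I_{i^+}\setminus\{i\},\qquad w^i(i)\ne z^i(i). \tag{12}$$

Let $\mathcal Z$ be the set of the labels $z^i$. If $|\mathcal Z|>r^2$, the third tier alone costs more than $r3^r$. Assume from now on that $|\mathcal Z|\le r^2$.

For $z,z'\in\mathcal Z$, let $D(z,z')$ be the set of types $j$ such that $z$ and $z'$ differ somewhere on $\mathcal S_j$. Put $d=\lceil10\ln r\rceil$. Call a source $i$ *good* if every pair $z,z'\in\mathcal Z$ that agrees on $\mathcal S_{Z(i)}$ satisfies $|D(z,z')|\le d$.

Choose $i=(\alpha,j)$ uniformly. Given $j$, the other entries of $\alpha$ are independent and uniform. For a fixed pair with $|D(z,z')|>d$, the probability that $Z(i)$ misses $D(z,z')$ is at most $(2/3)^d\le r^{-4}$. There are at most $r^4/2$ pairs. Hence at least $m/2$ sources are good.

For each $Z\subseteq[r]$, partition $\mathcal Z$ according to the restriction to $\mathcal S_Z$, and fix one representative of each part. Let $\bar z^i$ be the representative of $z^i$ for $Z=Z(i)$. If $i$ is good, then

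$$|D(z^i,\bar z^i)|\le d. \tag{13}$$

Suppose the paths of two sources share a node in the first or second tier. The sources then have the same star set $Z$. By (12), their third-tier labels both agree with the label of the shared node on $\mathcal S_Z$. So they have the same representative.

Call a good source *matching* if $z^i(i)=\bar z^i(i)$, and *nonmatching* otherwise.

*A first-tier node carries at most $d+1$ matching sources.* Let the node have label $w$. Fix one matching source $k$ that it carries, with representative $\bar z$. For every other such source $i$, (12) gives

$$z^k(i)=w(i)\ne z^i(i)=\bar z(i).$$

Thus the type of $i$ belongs to $D(z^k,\bar z)$. These types are distinct, so (13) proves the claim.

*A second-tier node carries at most $d$ nonmatching sources.* Let the node have label $y$. Fix one nonmatching source $k$ that it carries, with representative $\bar z$. For every such source $i$, including $k$,

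$$z^k(i)=y(i)=z^i(i)\ne\bar z(i).$$

Again the types are distinct and belong to $D(z^k,\bar z)$, so (13) proves the claim.

Every good source is matching or nonmatching. Since $d+1\le13\ln r$ for $r\ge2$, the number of nodes used in the first two tiers is at least

$$\frac m{2(d+1)}\ \ge\ \frac{r3^{r-1}}{26\ln r}.$$

The cost of the window is at least this quantity, and the same is true when $|\mathcal Z|>r^2$. Summing over the $K$ windows and using (11),

$$E^{\rm ol}\ \ge\ \frac{K\,r3^{r-1}}{26\ln r}\ \ge\ \frac r{234\ln r}\,E^*.$$

Finally, $E^{\rm ol}>0$ and part i) give $E^*>0$. ∎

## References

[1] M. Gagrani, Y. Ouyang, M. Rasouli and A. Nayyar, "Worst-case guarantees for remote estimation of an uncertain source," arXiv:1902.03339, 2019.

[2] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE CDC*, 2002.

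[3] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[4] A. Nayyar, T. Başar, D. Teneketzis and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[5] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

[6] J. Pearson, J. P. Hespanha and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[7] M. J. Khojasteh, M. Hedayatpour, J. Cortés and M. Franceschetti, "Exploiting timing information in event-triggered stabilization of linear systems with disturbances," arXiv:1805.01969, 2018.

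[8] M. Trobinger et al., "The Wireless Control Bus: Enabling efficient multi-hop event-triggered control with concurrent transmissions," arXiv:2101.10961, 2021.

[9] A. Nayyar, A. Mahajan and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[10] G. N. Frederickson and N. A. Lynch, "Electing a leader in a synchronous ring," *J. ACM*, vol. 34, 1987.

[11] A. K. Dhulipala, C. Fragouli and A. Orlitsky, "Silence-based communication," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[12] G. Goren and Y. Moses, "Silence," *J. ACM*, vol. 67, 2020.

[13] L. Zosin and S. Khuller, "On directed Steiner trees," *Proc. ACM-SIAM SODA*, 2002.

[14] P. Frankl and J. Pach, "On the number of sets in a null $t$-design," *European J. Combin.*, vol. 4, 1983.

[15] G. N. Nair, "A nonstochastic information theory for communication and state estimation," *IEEE Trans. Autom. Control*, vol. 58, 2013.

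[16] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, vol. 24, 1995.

[17] Y. Dodis and S. Khanna, "Designing networks with bounded pairwise distance," *Proc. ACM STOC*, 1999.

[18] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, 2014.
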